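\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Lower Bounds for Learning the Mean-Variance Equilibrium\\ with an Observed Market Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we establish limits to the computation and learning of the time-consistent mean-variance portfolio. The market is Black--Scholes, the horizon is arbitrary, and the state consists of wealth and an index with correlation $\varrho$ to the stock. For $\varrho=1$, we show that the two-stage fixed-point iteration of Guo, Huang and Yu, with both stages solved exactly, breaks down or becomes unbounded in $C^2$ for a generic smooth initial guess that is exact to infinite order at maturity. On every smooth neighborhood of the equilibrium, its worst-case policy error after $k$ steps is at least of order $k^{-1/2}$. For $\varrho\uparrow1$, we find the exact worst-case rates at which small perturbations, measured in a Wiener-type norm, are amplified. Let $S$ be the squared Sharpe ratio times the horizon times $\varrho^2/(1-\varrho^2)$. The iteration amplifies errors in the initial guess by $\exp((\frac12+o(1))S)$, and the equilibrium itself amplifies perturbations of the Sharpe ratio by $\exp((\frac{6\sqrt3-9}{128}+o(1))S)$. Finally, if the unknown Sharpe ratio may depend smoothly on time, wealth and the index, then no algorithm learns the equilibrium action from $N$ episodes at a rate better than $(\log N)^{-1/2}$ uniformly in $\varrho<1$.

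\medskip
\noindent\textbf{Keywords}: Time-inconsistent control, mean-variance portfolio, fixed-point iteration, degenerate diffusion, sample complexity
\end{abstract}

\section{Introduction}

The mean-variance criterion is the best known source of time inconsistency in finance. Since \cite{Strotz}, the usual remedy has been to look for a subgame-perfect equilibrium among the successive selves of the investor. In continuous time, such equilibria are described by the extended Hamilton--Jacobi--Bellman (HJB) system of \cite{BKM}. In a Black--Scholes market the solution is explicit \citep{BC}, and it has become a standard test for learning methods.

\cite{GHY} recently proposed a model-free method that alternates between two stages. Given a guess $g$ for the expected terminal state, the first stage solves a time-consistent control problem whose reward is built from $g$. The second stage replaces $g$ by the expected terminal state under the resulting policy $\mu^g$. Their Lemma 4.1 bounds the iterates in a weighted $C^3$ norm, and the proof of their Theorem 4.2 gives geometric convergence in a weighted $C^2$ norm. Three questions about the reach of this theory remain.

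\begin{itemize}
\item \textbf{The hypothesis on the policy map}: Their Assumption 4.1(iii) asks that $\mu^g$ and its derivatives be uniformly controlled and Lipschitz in $g$. It is checked only for finite-dimensional families of guesses modeled on the known solution. One would like to derive it from conditions on the coefficients, at least near a smooth equilibrium. For policy iteration in a mean-variance model, a local convergence result is given by \cite{DDJ}.

\item \textbf{The role of non-degenerate noise}: The framework of \cite{GHY} allows degenerate diffusions, and their tracking example has two states driven by one Brownian motion. By contrast, uniform ellipticity is assumed in the well-posedness theory of \cite{LP}, the policy iteration of \cite{HYZ}, the model-free guarantees of \cite{Zhang} and the discretization estimates of \cite{Des}. For non-exponential discounting, the preprint \cite{Deg} contains a planar example, with controlled covariance of rank at most one, that has no continuous equilibrium. It is thus known that degeneracy can be harmful in specially built models. Does it matter in the textbook model, and how fast must the estimates deteriorate as it is approached?

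\item \textbf{The statistical cost of time inconsistency}: \cite{GHY} observe numerically that equilibria are harder to learn than optimal policies. This could be a feature of the algorithm or of the problem.
\end{itemize}

\textbf{Our work}.\quad We study the mean-variance objective from the first example of \cite{GHY} in the market of their second example, where the state contains an index in addition to wealth. We also let the index carry unspanned noise of relative size $\nu\ge0$. For $\nu=0$ the index may simply be the stock price. The policy of \cite{BC} ignores the index and is an equilibrium for every $\nu$. We measure time so that the Sharpe ratio equals one, and the horizon $T>0$ is arbitrary.

Our first results concern the exact two-stage iteration for $\nu=0$. For each large $k$ there is an initial guess, exponentially close in $k$ to the solution in every $C^j$ norm, whose $k$-th policy is wrong by at least $c\sqrt{T/k}$ (Theorem \ref{thm:slow}). For a generic smooth guess that agrees with the solution to infinite order at maturity, the iteration breaks down or is unbounded in $C^2$ (Theorem \ref{thm:generic}). Hence the hypothesis on the policy map cannot be removed, even locally and on short horizons.

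We then determine the amplification of small perturbations as $\nu\downarrow0$, with matching upper and lower exponents in the norm $\|\cdot\|_\cW$ defined below. The worst-case factor is $\exp((\Lambda+o(1))T/\nu^2)$. For errors in the initial guess of the iteration, $\Lambda=1/2$ (Theorem \ref{thm:half}). For the response of the equilibrium itself to a time- and state-dependent change of the Sharpe ratio, $\Lambda$ equals
\[
\Lambda_*:=\frac{6\sqrt3-9}{128}
\]
(Theorem \ref{thm:sens}). A time-consistent problem with the same unperturbed policy has exponent zero (Remark \ref{rem:tc}). It follows that, in any smooth neighborhood of the Black--Scholes market, every learner needs $\exp((2\Lambda_*-o(1))T/\nu^2)$ episodes to find the equilibrium action within $c\nu$. Moreover, no rate better than $(\log N)^{-1/2}$ holds uniformly in $\nu>0$ (Theorem \ref{thm:learn}). We know of no earlier lower bounds for this iteration or for this learning problem.

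The mechanism is as follows. When $\nu=0$, wealth minus the normalized index is constant under the equilibrium policy, so nothing smooths the equations in that direction. On functions of this variable, the linearized iteration is the Picard iteration of a transport equation and loses one derivative per step. In a parabolic neighborhood of that direction in frequency space, the linearized extended HJB system has growth rates proportional to the frequency.

Several tools are borrowed. The passage from a growing mode to nonlinear instability follows \cite{GS} and \cite{Grenier}, and its use at high frequency is in the spirit of \cite{Met}. Wiener algebras with exponential time weights appear in \cite{DR}. The category argument resembles that of \cite{Lewy}, and the statistical step is Le Cam's two-point method \citep{Tsy}. We do not claim that the rates $k^{-1/2}$ and $(\log N)^{-1/2}$ are attained.

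The remainder of the paper proceeds as follows. Section \ref{sec:model} sets up the problem and the two-stage map. Section \ref{sec:scale} rescales this map and computes its linearization. Section \ref{sec:iter} treats the iteration, and Section \ref{sec:learn} treats arbitrary learning algorithms. Section \ref{sec:fin} returns to market units.

\paragraph{Notations.} Functions are defined on $[0,T]\times\R^2$ with variables $(t,x,z)$, and $\nabla$ is the gradient in $(x,z)$. The space $C_b^{1,2}$ consists of functions $u$ for which $u,\partial_tu,\nabla u,\nabla^2u$ are bounded and continuous. We put $\|u\|_{(2)}=\sup(|u|+|\nabla u|+|\nabla^2u|)$. The norm $\|u\|_{C^j}$ is the supremum of all derivatives in $(t,x,z)$ up to order $j$. These norms define the Fr\'echet space $C_b^\infty$, and $\cG$ is its closed subspace of functions vanishing to infinite order at $t=T$. The space $\cW$ consists of real countable sums $u=\sum_{\ell\in\R^2}u_\ell(t)e^{i\ell\cdot(x,z)}$ with $u_\ell(T)=0$ and
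\[
\|u\|_\cW:=\sum_\ell(1+|\ell|)^4\|u_\ell\|_{H^1(0,T)}<\infty .
\]
We fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Positive constants $c,C$ may change from line to line.

\section{Problem Formulations}\label{sec:model}

\subsection{Mean-Variance Problem with an Observed Index}

Let $W,W^\perp$ be independent Brownian motions. In the units explained in Section \ref{sec:fin}, the cumulative excess return $Y$, the wealth $X$ and the index $Z$ satisfy
\begin{equation}\label{eq:state}
dY_t=m(t,X_t,Z_t)\,dt+dW_t,\qquad dX_t=a_t\,dY_t,\qquad dZ_t=dY_t+\nu\,dW_t^\perp .
\end{equation}
The Sharpe ratio $m$, which we also call the market, is bounded, continuous and Lipschitz in $(x,z)$. The Black--Scholes market is $m\equiv1$. The action set $\cA$ is an interval with $1$ in its interior, possibly $\R$. Controls are progressively measurable and $\cA$-valued, with $\Ex\int a_t^2dt<\infty$. The investor at $(t,x,z)$ evaluates $\Ex_{t,x,z}[X_T]-\frac12\operatorname{Var}_{t,x,z}(X_T)$.

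The generator of $(X,Z)$ is
\[
\cL^a=\partial_t+m(a\partial_x+\partial_z)+\tfrac12\bigl(a^2\partial_{xx}+2a\partial_{xz}+(1+\nu^2)\partial_{zz}\bigr).
\]
The modified reward of \citet[equation (2.13)]{GHY} reduces to
\[
\tilde r^g(a)=-\tfrac12\cL^a(g^2)+g\,\cL^ag=-\tfrac12(a\partial_xg+\partial_zg)^2-\tfrac12\nu^2(\partial_zg)^2 .
\]
We take the last expression as the definition, and put $\cH[V,g](a)=\cL^aV+\tilde r^g(a)$.

\begin{definition}
A classical equilibrium is a triple $(V,g,\mu)$ with $V-x,\ g-x\in C_b^{1,2}$, where $\mu$ is a bounded, uniformly continuous, $\cA$-valued feedback policy under which \eqref{eq:state} has a unique strong solution, and
\begin{equation}\label{eq:EHJB}
\sup_{a\in\cA}\cH[V,g](a)=\cH[V,g](\mu)=0,\qquad \cL^\mu g=0,\qquad V(T,\cdot)=g(T,\cdot)=x .
\end{equation}
\end{definition}

This is the extended HJB system of the problem. By the verification theorem of \citet[Theorem 5.2]{BKM}, $\mu$ is then an equilibrium policy of the intra-personal game. For $m\equiv1$ and every $\nu\ge0$, a classical equilibrium is
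\[
V^*=x+\tfrac12(T-t),\qquad g^*=x+T-t,\qquad \mu^*=1 .
\]

\subsection{The Two-Stage Map}

Given $g$, the first stage maximizes over controls
\[
J^g(t,x,z;a)=\Ex_{t,x,z}\Bigl[X_T+\int_t^T\tilde r^g(a_u)(u,X_u,Z_u)\,du\Bigr].
\]
We call $g^+$ a \emph{successor} of $g$ if, for every $(t,x,z)$, the value $g^+(t,x,z)$ equals $\Ex_{t,x,z}[X_T]$ under some maximizer. An \emph{orbit} is a sequence $(g_k)_{k\ge0}$ of functions, continuous together with their first two spatial derivatives, in which each term is a successor of the preceding one. This is the fixed-point iteration of \cite{GHY} with both stages solved exactly.

\begin{definition}
Let $\nabla g$ be bounded and continuous. The step at $g$ is regular if there are $V,g^+$ with $V-x,\ g^+-x\in C_b^{1,2}$, and a uniformly continuous policy $\mu$, Lipschitz in $(x,z)$ and valued in $\cA\cap[\frac12,\frac32]$, such that
\begin{equation}\label{eq:step}
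\cH[V,g](\mu)=0,\qquad\partial_a\cH[V,g](\mu)=0,\qquad\cL^\mu g^+=0,\qquad V(T,\cdot)=g^+(T,\cdot)=x,
\end{equation}
and $\rho:=(\partial_xg)^2-\partial_{xx}V\ge\frac12$.
\end{definition}

As $\cH$ is quadratic in $a$, a regular step has $\cH[V,g](a)=-\frac12\rho\,(a-\mu)^2$. It\^o's formula gives, for every control $a$,
\begin{equation}\label{eq:gap}
J^g(\cdot\,;a)\le V-\tfrac14\Ex\int_t^T|a_u-\mu(u,X_u,Z_u)|^2du,\qquad J^g(\cdot\,;\mu)=V .
\end{equation}
Thus $\mu$ generates the only maximizer, and $g^+$ is the only successor of $g$, also when $\nu=0$. If the step from $g_{k-1}$ to $g_k$ is regular, we write $\mu_k$ for its policy. A regular step with $g^+=g$ is a classical equilibrium. The next result shows that for $\nu>0$ there is then no other.

\begin{lemma}\label{lem:unique}
Let $\nu>0$, and let $(V,g,\mu)$ come from a regular step with $g^+=g$. Then every classical equilibrium $(\bar V,\bar g,\bar\mu)$ equals $(V,g,\mu)$.
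\end{lemma}

\begin{proof}
Put $v=\bar V-V$, $h=\bar g-g$ and $\alpha=\bar\mu-\mu$. We have $\partial_a\cH[V,g](\bar\mu)=-\rho\alpha$, and $\alpha\,\partial_a\cH[\bar V,\bar g](\bar\mu)\ge0$ by maximality. Subtracting gives the first inequality below. The other two follow from $\cH[\bar V,\bar g](\bar\mu)-\cH[V,g](\bar\mu)=\frac12\rho\alpha^2$ and $\cL^{\bar\mu}h=(\cL^\mu-\cL^{\bar\mu})g$:
\begin{equation}\label{eq:diff}
|\alpha|\le C(|\nabla v|+|\nabla^2v|+|\nabla h|),\qquad
|\cL^{\bar\mu}v|\le C(|\nabla h|+\alpha^2),\qquad
|\cL^{\bar\mu}h|\le C|\alpha| .
\end{equation}
In particular the triples agree at $t=T$. Let $t_1$ be the least time such that they agree on $[t_1,T]$, and suppose $t_1>0$. On the strip $[t_1-\tau,t_1]\times\R^2$, uniform continuity gives $\sup|\alpha|\to0$ as $\tau\to0$. For small $\tau$ we thus have $\bar\mu\ge\frac14$, and $\cL^{\bar\mu}$ is uniformly parabolic with bounded coefficients and uniformly continuous leading coefficients.

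For such an operator, $\|u\|_{W_2^{1,2}}\le C\|\cL^{\bar\mu}u\|_{L^2}$ whenever $u\in W_2^{1,2}$ vanishes at $t_1$, with $C$ independent of small $\tau$ \citep[Section 5.2]{Kry}. Since $\|u\|_{L^2}\le\tau\|\partial_tu\|_{L^2}$, interpolation also gives $\|u\|_{L^2}+\|\nabla u\|_{L^2}\le C\sqrt\tau\|\cL^{\bar\mu}u\|_{L^2}$. Conjugation by $1+x^2+z^2$ only adds bounded lower-order terms. Hence both estimates hold for $v$ and $h$ in the norm $\|u\|:=\|u/(1+x^2+z^2)\|_{L^2}$. From \eqref{eq:diff} we obtain $\|\nabla h\|\le C\sqrt\tau\|\alpha\|$, and then $\|\alpha\|\le C(\sqrt\tau+\sup|\alpha|)\|\alpha\|$. For small $\tau$ this forces $\alpha=h=v=0$ on the strip, contradicting the choice of $t_1$.
\end{proof}

\section{Rescaling the Two-Stage Map}\label{sec:scale}

For $0<\eps\le1$, set $n=\nu/\eps$ and $S=T/\eps^2$, and introduce the variables
\[
s=\frac{T-t}{\eps^2}\in[0,S],\qquad w=\frac{x+T-t}{\eps},\qquad y=\frac{x-z}{\eps^2}.
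\]
We write the data and the unknowns of \eqref{eq:step} as
\begin{equation}\label{eq:ansatz}
m=1+\eps^2B,\quad g=g^*+\eps^3H,\quad V=V^*+\eps^4U,\quad\mu=1+\eps A,\quad g^+=g^*+\eps^3H^+ .
\end{equation}
Let $D=\partial_y+\eps\partial_w$. Then $\partial_x=\eps^{-2}D$, $\partial_z=-\eps^{-2}\partial_y$ and $\partial_t=-\eps^{-2}\partial_s-\eps^{-1}\partial_w$. It follows that $\mu\partial_x+\partial_z=\eps^{-1}(\partial_w+AD)$ and $\eps^2\cL^\mu=-\cP+\mathcal N$, where
\[
\cP=\partial_s-\tfrac12\partial_w^2-\tfrac12n^2\partial_y^2,\qquad
\mathcal N=A(\eps+\partial_w)D+\tfrac12A^2D^2+\eps^3B(\partial_w+AD).
\]
Also $\mu\partial_xg+\partial_zg=1+\eps\Sigma$ with $\Sigma=A+\eps(\partial_wH+A\,DH)$, and
\[
\partial_a\cH[V,g](\mu)=m\partial_xV+(\mu\partial_x+\partial_z)\partial_xV-(1+\eps\Sigma)\partial_xg .
\]
After division by $\eps^2$, $\eps$ and $\eps$ respectively, the three equations in \eqref{eq:step} become
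\begin{equation}\label{eq:scaled}
\begin{cases}
\cP U=B-\partial_wH+F_1,\\
A=\eps B+(\eps+\partial_w)DU-DH-\eps\partial_wH+F_2,\\
\cP H^+=A+\eps B+F_3,
\end{cases}
\end{equation}
with $U=H^+=0$ at $s=0$ and
\begin{align*}
F_1&=\mathcal NU+\eps AB-A\,DH-\tfrac12\Sigma^2-\tfrac12n^2\eps^2(\partial_yH)^2,\\
F_2&=A\,D^2U+\eps^3B\,DU-\eps(A+\Sigma)DH,\qquad F_3=\mathcal NH^++\eps^2AB .
\end{align*}
Finally, $\rho=(1+\eps DH)^2-D^2U$.

We solve \eqref{eq:scaled} among real countable sums $f=\sum_{\kappa\in\Gamma}f_\kappa(s)e^{i(\xi w+\eta y)}$, where $\kappa=(\xi,\eta)$, in two settings:
\[
\text{(I)}\quad n=1,\ \ \Gamma=\R^2;\qquad\qquad\text{(II)}\quad 0\le n\le1,\ \ \Gamma=\{(j,2j):j\in\mathbb Z\}.
\]
For $\lambda>0$ and $\phi\in H^1(0,S)$ with $\phi(0)=0$, define
\[
|\phi|_\lambda^2=\int_0^S(|\phi|^2+|\phi'|^2)e^{2\lambda(S-s)}ds,\qquad
\|f\|_{\lambda,j}=\sum_{\kappa\in\Gamma}(1+|\kappa|)^j|f_\kappa|_\lambda .
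\]
All coefficients $f_\kappa$ are required to vanish at $s=0$. These are Banach norms, and they increase with $\lambda$. In all estimates involving them, constants depend only on $\lambda$ and $\cA$, and not on $\eps,n,S$. For a rational function $q(p)$ bounded at infinity, $q\phi$ denotes the causal convolution that multiplies the Laplace transform of $\phi$ by $q$.

\begin{lemma}\label{lem:norm}
(i) $\sup_se^{\lambda(S-s)}|\phi(s)|\le|\phi|_\lambda$, and $\|f\tilde f\|_{\lambda+\lambda',1}\le2\|f\|_{\lambda,1}\|\tilde f\|_{\lambda',1}$.

(ii) $|q\phi|_\lambda\le\sup_{\re p\ge\lambda}|q(p)|\,|\phi|_\lambda$.
\end{lemma}

\begin{proof}
The derivative of $e^{2\lambda(S-s)}|\phi|^2$ is at most the integrand of $|\phi|_\lambda^2$, which gives the first bound. With the product rule, it yields $|\phi\tilde\phi|_{\lambda+\lambda'}\le2|\phi|_\lambda|\tilde\phi|_{\lambda'}$. The second bound follows because $\Gamma$ is a group and $1+|\kappa|$ is submultiplicative. For (ii), extend $\phi$ and $\phi'$ by zero, apply Plancherel's theorem on the line $\re p=\lambda$, and note that $(q\phi)'=q\phi'$ on $(0,S)$ since $\phi(0)=0$.
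\end{proof}

The symbol of $\cP$ is $\zeta=p+d$, where $d=\frac12(\xi^2+n^2\eta^2)$. In both settings $d\ge|\kappa|^2/10$ on $\Gamma$, so
\begin{equation}\label{eq:ell}
|\zeta|\ge c(1+|\kappa|)^2\qquad\text{for }\re p\ge\lambda,\ \kappa\in\Gamma .
\end{equation}
If the $F_i$ are dropped, \eqref{eq:scaled} gives $H^+=KH+RB$ and $A=\cP H^+-\eps B$. With $\bar\eta=\eta+\eps\xi$, the operators $K$ and $R$ have the symbols
\begin{equation}\label{eq:K}
K=-\frac{i(\bar\eta+\eps\xi)}{\zeta}+\frac{(\eps+i\xi)\xi\bar\eta}{\zeta^2},\qquad
R=\frac{2\eps}{\zeta}+\frac{i(\eps+i\xi)\bar\eta}{\zeta^2}.
\end{equation}
At $\eps=0$ the first one equals $K_0=-i\eta(\zeta-\xi^2)/\zeta^2$. Both exponents of this paper come from the next lemma.

\begin{lemma}\label{lem:symbol}
(i) In both settings, $|K|\le(2\lambda)^{-1/2}+C\eps$ for $\re p\ge\lambda$ and $\kappa\in\Gamma$.

(ii) In setting (I), every root $p$ of
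\begin{equation}\label{eq:disp}
\zeta^2+i\eta\zeta-i\eta\xi^2=0
\end{equation}
has $\re p\le\Lambda_*$. Equality occurs for some $\kappa_*=(\xi,\eta)$ with $\xi\eta\ne0$.

(iii) In setting (I), if $\lambda>\Lambda_*$ and $\eps$ is small enough, then $|1-K|\ge c$ for $\re p\ge\lambda$ and all $\kappa$.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:ell}, $|K-K_0|\le C\eps$. Since $\re\zeta\ge\lambda+\xi^2/2$, we have $|\zeta-\xi^2|^2\le|\zeta|^2-2\lambda\xi^2$. In setting (I), this gives
\[
|K_0|\le\frac{|\eta|}{|\zeta|}\le\frac{|\eta|}{\lambda+\eta^2/2}\le(2\lambda)^{-1/2}.
\]
In setting (II), $K_0=0$ if $\xi=0$, and otherwise
\[
|K_0|^2\le4\xi^2\sup_{r>0}\frac{r-2\lambda\xi^2}{r^2}=\frac1{2\lambda}.
\]

(ii) If $\eta=0$, then $\zeta=0$ and $\re p\le0$. Otherwise we may assume $\eta>0$, by conjugation. Writing $\zeta=\eta(u+iv)$ turns \eqref{eq:disp} into
\[
(2v+1)^2=1+4u^2,\qquad u(2v+1)=\xi^2/\eta .
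\]
If $u\le0$, then $\re p<0$. If $u>0$, put $\omega=2v+1=\sqrt{1+4u^2}$. Then
\[
\re p=\eta\,b(\omega)-\tfrac12\eta^2,\qquad b(\omega)=\tfrac14(2-\omega)\sqrt{\omega^2-1},
\]
and every pair $\eta>0$, $\omega>1$ arises from some $\xi\ne0$. The function $b$ is largest where $2\omega^2-2\omega-1=0$, that is, at $\omega=(1+\sqrt3)/2$. There $b^2=(6\sqrt3-9)/64$. The maximum over $\eta$ is $b^2/2=\Lambda_*$.

(iii) On $\{\re p\ge\lambda\}\times\R^2$, the function $K_0$ is continuous and, by (ii), different from $1$. It tends to $0$ at infinity, because $|K_0|\le|\eta|/|\zeta|\le(2/|\zeta|)^{1/2}$. Hence $|1-K_0|$ is bounded below by a positive constant, and so is $|1-K|$ for small $\eps$.
\end{proof}

We now show that the nonlinear step differs from its linearization by a quadratic term carrying twice the exponential weight.

\begin{proposition}\label{prop:map}
For each $\lambda>0$ there are $\delta_0,C>0$ such that the following holds in both settings. If $\|H\|_{\lambda,3}+\|B\|_{\lambda,1}\le\delta\le\delta_0$, then the step at $g$ is regular, $\|A\|_{\lambda,1}\le C\delta$, and
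\[
H^+=KH+RB+Q(H,B),\qquad A=\cP(KH+RB)-\eps B+\tilde Q(H,B),
\]
with $\|Q\|_{2\lambda,3}+\|\tilde Q\|_{2\lambda,1}\le C\delta^2$. If $(H',B)$ satisfies the same bound, then
\[
\|Q(H,B)-Q(H',B)\|_{2\lambda,3}\le C\delta\|H-H'\|_{\lambda,3}.
\]
Moreover, $\|RB\|_{\lambda,3}\le C\|B\|_{\lambda,1}$ and $\|\cP KH\|_{\lambda,1}\le C\|H\|_{\lambda,3}$ for all $B$ and $H$.
\end{proposition}

\begin{proof}
Put $\Xi=(U,A,H^+)$ and $\|\Xi\|_\lambda=\|U\|_{\lambda,3}+\|A\|_{\lambda,1}+\|H^+\|_{\lambda,3}$. First regard the $F_i$ as given and solve the three lines of \eqref{eq:scaled} in order. By \eqref{eq:ell} and Lemma \ref{lem:norm}(ii),
\begin{equation}\label{eq:linear}
\|\Xi\|_{\lambda'}\le C\Bigl(\|H\|_{\lambda',3}+\|B\|_{\lambda',1}+\sum_i\|F_i\|_{\lambda',1}\Bigr),\qquad\lambda'\in\{\lambda,2\lambda\}.
\end{equation}
This contains the last assertion.

Each $F_i$ is a polynomial in $A$, $B$ and the derivatives of $U,H,H^+$ of order at most two. It has bounded coefficients and no constant or linear term. Suppose that $\Xi,H,B$ have $\lambda$-norms at most $r\le1$. By Lemma \ref{lem:norm}(i), $\|F_i\|_{2\lambda,1}\le Cr^2$, and $F_i$ is $Cr$-Lipschitz from the $\lambda$-norms to $\|\cdot\|_{2\lambda,1}$. For small $\delta_0$, the contraction principle therefore gives a solution with $\|\Xi\|_\lambda\le C\delta$, which is $C$-Lipschitz in $H$. The terms $Q$ and $\tilde Q$ are the responses of $H^+$ and $A$ to the $F_i$ alone. Their bounds follow from \eqref{eq:linear} with $\lambda'=2\lambda$.

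The series for $A$ converges uniformly together with its first spatial derivatives, and those for $U,H^+$ together with their first three. By \eqref{eq:scaled}, $\partial_sU$ and $\partial_sH^+$ are bounded and continuous. For small $\delta_0$ we also have $\mu\in\cA\cap[\frac12,\frac32]$ and $\rho\ge\frac12$. Thus the step is regular.
\end{proof}

To pass from $\cW$ to these norms, note that $e^{i\ell\cdot(x,z)}=e^{-i(\ell_1+\ell_2)\eps^2s}e^{i(\xi w+\eta y)}$ with $\xi=\eps(\ell_1+\ell_2)$ and $\eta=-\eps^2\ell_2$. In setting (I), where $\eps=\nu$, this gives
\begin{equation}\label{eq:W}
\|u\|_{\lambda,3}\le C\nu^{-1}e^{\lambda T/\nu^2}\|u\|_\cW .
\end{equation}

\section{Lower Bounds for the Fixed-Point Iterations}\label{sec:iter}

In this section the market is exactly Black--Scholes, so $B=0$. We write $g_j=g^*+\eps^3H_j$ and $\mu_j=1+\eps A_j$.

\begin{lemma}\label{lem:orbit}
In both settings, the following holds for all small enough $\eps$ and $\delta$, uniformly in $k$. If $\|K^jH_0\|_{1/3,3}\le\delta$ for $0\le j\le k$, then the first $k$ steps are regular and
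\[
\|H_k-K^kH_0\|_{2/3,3}+\|A_k-\cP K^kH_0\|_{2/3,1}\le C\delta^2 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:symbol}(i), $|K|\le\sqrt3/2+C\eps\le0.9$ for $\re p\ge2/3$. Let $e_j=\|H_j-K^jH_0\|_{2/3,3}$. As long as $e_j\le\delta$, Proposition \ref{prop:map} applies to $H_j$ with $\lambda=1/3$ and gives $e_{j+1}\le0.9\,e_j+C_0\delta^2$. If $10C_0\delta\le1$, induction yields $e_j\le10C_0\delta^2$ for $j\le k$. Finally, $A_k-\cP K^kH_0=\cP K(H_{k-1}-K^{k-1}H_0)+\tilde Q(H_{k-1},0)$, and Proposition \ref{prop:map} bounds both terms.
\end{proof}

\subsection{Slow Convergence and Generic Divergence}

\begin{theorem}\label{thm:slow}
Let $m\equiv1$. There are constants $c,C,C_j>0$, depending only on $\cA$ and $j$, with the following property. For every $T>0$, $\nu\ge0$ and integer $k\ge C(1+T)$ with $k\nu^2\le cT$, there is $h^{(k)}\in\cG$ with
\[
\|h^{(k)}\|_{C^j}\le C_j(k/T)^j\,1.1^{-k},\qquad j\ge0,
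\]
such that the first $k$ steps from $g_0=g^*+h^{(k)}$ are regular and
\begin{equation}\label{eq:slow}
\sup_{|z|\le1}|\mu_k(0,0,z)-1|\ge c\sqrt{T/k},\qquad
\sup_{|z|\le1}|\partial_{xx}g_k(0,0,z)|\ge c\sqrt{k/T}.
\end{equation}
\end{theorem}

\begin{proof}
We use setting (II) with $S=4k$, so that $\eps^2=T/(4k)$. The conditions on $k$ make $\eps$, $n$ and $1/k$ as small as we wish. Fix $\kappa=(1,2)$ and $p_0=\frac25+i$, and let $\omega=K(p_0,\kappa)$. At $\eps=n=0$ we have $|\omega|=2\sqrt{1.01}/1.81>1.11$. Hence $|\omega|\ge1.1$ for small $\eps,n$. By Lemma \ref{lem:symbol}(i), also $|K|\le5/4$ for $\re p\ge1/3$.

Let $\phi(s)=\chi(s)e^{p_0(s-S)}$ and $\psi=\phi'-p_0\phi=\chi'(s)e^{p_0(s-S)}$. Then $|\phi|_{1/3}\le C$ and $|\psi|_{1/3}\le Ce^{-S/15}$. On the mode $\kappa$ we have
\[
K^j\phi-\omega^j\phi=q_j\psi,\qquad q_j(p)=\frac{K(p,\kappa)^j-\omega^j}{p-p_0}.
\]
The function $q_j$ is holomorphic for $\re p\ge1/3$ and vanishes at infinity. On the line $\re p=1/3$ it is bounded by $30(5/4)^j$, and by the maximum principle the same bound holds on the half-plane. Since $\log(5/4)<4/15-1/25$, Lemma \ref{lem:norm}(ii) gives
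\begin{equation}\label{eq:eigen}
|K^j\phi-\omega^j\phi|_{1/3}+|K^j\psi|_{1/3}\le Ce^{-k/25},\qquad0\le j\le k .
\end{equation}

Now take
\begin{equation}\label{eq:guess}
H_0=\delta\re\bigl[\omega^{-k}\phi(s)e^{i(w+2y)}\bigr],\qquad h^{(k)}=\eps^3H_0 .
\end{equation}
Each derivative in $(t,x,z)$ costs a factor of order $\eps^{-2}$, which gives the stated bound on $h^{(k)}$. By \eqref{eq:eigen}, $\|K^jH_0\|_{1/3,3}\le C\delta$ for $j\le k$, so Lemma \ref{lem:orbit} applies for small $\delta$. Note also that $\cP K^k\phi=(p_0+d)K^k\phi+K^k\psi$. At $s=S$, which is $t=0$, we conclude that
\begin{align*}
A_k&=\delta\re\bigl[(p_0+d)e^{i(w+2y)}\bigr]+O(\delta^2+\delta e^{-k/25}),\\
D^2H_k&=-\delta(2+\eps)^2\cos(w+2y)+O(\delta^2+\delta e^{-k/25}).
\end{align*}
Here $|p_0+d|\ge1$, and $w+2y$ runs through a full period when $x=0$ and $|z|\le1$. Fix $\delta$ small. Since $\mu_k-1=\eps A_k$ and $\partial_{xx}g_k=\eps^{-1}D^2H_k$, we obtain \eqref{eq:slow}.
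\end{proof}

For $\nu=0$, the theorem applies to all large $k$, and $h^{(k)}\to0$ in $C_b^\infty$. So no geometric rate holds uniformly on any neighborhood of $g^*$. The initial guess still depends on $k$, and we next remove this dependence. Put $\varpi=1+x^2+z^2$ if $\cA$ is bounded and $\varpi=1$ otherwise, and let
\[
[g]=\sup\varpi^{-1}\bigl(|g-g^*|+|\nabla(g-g^*)|+|\nabla^2g|\bigr).
\]
For bounded $\cA$, a sequence that is bounded in the weighted $C^2$ norm of \cite{GHY} has $\sup_k[g_k]<\infty$. In the next lemma, convergence is locally uniform if $\cA$ is bounded and uniform otherwise.

\begin{lemma}\label{lem:closed}
Let the step at $g$ be regular, with successor $g^+$, and let $\nabla^2g$ be bounded. If $g^i\to g$, $\sup_i[g^i]<\infty$, and $g^{i,+}$ is any successor of $g^i$, then $g^{i,+}\to g^+$.
\end{lemma}

\begin{proof}
By interpolation with the second derivatives, $\nabla g^i\to\nabla g$. We have
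\[
|\tilde r^{g^i}(a)-\tilde r^g(a)|\le C(1+a^2)(|\nabla g^i|+|\nabla g|)\,|\nabla g^i-\nabla g| .
\]
Hence $|J^{g^i}(\cdot\,;a)-J^g(\cdot\,;a)|\le o(1)(1+\Ex\int a_u^2du)$ for all controls $a$, where $o(1)$ is uniform in $a$ and, in the stated sense, in the starting point. For unbounded $\cA$ this is immediate. For bounded $\cA$ it holds because the integrands have polynomial growth, while all moments of $(X,Z)$ are bounded uniformly over controls and over compact sets of starting points.

Let $a^i$ be the maximizer that defines $g^{i,+}$ at a given point, and let $\Delta_i=\Ex\int|a_u^i-\mu(u,X_u,Z_u)|^2du$ along its trajectory. From \eqref{eq:gap} and $J^{g^i}(\cdot\,;a^i)\ge J^{g^i}(\cdot\,;\mu)$ we get $\frac14\Delta_i\le o(1)(1+\Delta_i)$. Thus $\Delta_i\to0$. It\^o's formula for $g^+$ now yields
\[
|g^{i,+}-g^+|=\Bigl|\Ex\int_t^T(\cL^{a_u^i}-\cL^\mu)g^+\,du\Bigr|\le C\bigl(\sqrt{\Delta_i}+\Delta_i\bigr)\to0 .\qedhere
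\]
\end{proof}

\begin{theorem}\label{thm:generic}
Let $m\equiv1$, $\nu=0$ and $T>0$. The set of $h\in\cG$ for which some orbit starting at $g^*+h$ has $\sup_k[g_k]<\infty$ is meagre in $\cG$. Thus, for a dense $G_\delta$ set of $h\in\cG$, every run of the iteration from $g^*+h$ either cannot be continued to an infinite orbit or has $\sup_k[g_k]=\infty$.
\end{theorem}

\begin{proof}
Let $E_L$ be the set of $h$ admitting an orbit with $\sup_k[g_k]\le L$. By Baire's theorem, it suffices to show that the closure of $E_L$ has empty interior.

For $h\in\cG$, every derivative is $O((T-t)^j)$ for all $j$, uniformly in $(x,z)$. Hence $\chi((T-t)/\tau-1)h\to h$ in $\cG$ as $\tau\to0$. Any nonempty open subset of $\cG$ therefore contains an $h$ that vanishes on $[T-\tau,T]$ for some $\tau\in(0,T)$. Apply Theorem \ref{thm:slow} on this interval, with horizon $\tau$. Extend $h^{(k)}$ to $[0,T]$ by multiplying the formula \eqref{eq:guess} by $1-\chi(s-S)$, where $S=4k$. Then $h+h^{(k)}\to h$ in $\cG$, and $h+h^{(k)}=h^{(k)}$ on $[T-\tau,T]$.

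Suppose that $h+h^{(k)}$ is a limit of elements of $E_L$, with orbits $(g_j^i)_{j\ge0}$. On $[T-\tau,T]$, successors depend only on values at times in $[T-\tau,T]$. Applying Lemma \ref{lem:closed} $k$ times on this interval, we find that $g_k^i$ converges to the function $g_k$ of Theorem \ref{thm:slow}. Passing to the limit in second differences gives $|\partial_{xx}g_k|\le L\varpi$. By \eqref{eq:slow}, $c\sqrt{k/\tau}\le2L$, which fails for large $k$. So the open set is not contained in the closure of $E_L$.
\end{proof}

\begin{remark}
Here the drift and volatility are affine in the action and independent of the state, and the rewards are those of Section 6.1 of \cite{GHY}. The initial guesses grow linearly in wealth, as they do there. Theorem \ref{thm:generic} therefore shows that the conclusions of their Lemma 4.1 and Theorem 4.2 do not follow from their smoothness and growth conditions on the coefficients. It does not contradict those results, which assume regularity of the map $g\mapsto\mu^g$.
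\end{remark}

\subsection{The Sharp Exponent of the Iteration}

Unspanned noise restores local convergence, but with constants that grow very fast as $\nu\downarrow0$.

\begin{theorem}\label{thm:half}
Let $m\equiv1$ and fix $T>0$.
\begin{itemize}
\item[(i)] Let $\Lambda>1/2$. There is $r<1$ such that, for all small enough $\nu>0$ and all $g_0$ with $\|g_0-g^*\|_\cW\le e^{-\Lambda T/\nu^2}$, every step is regular and
\[
\|g_k-g^*\|_{(2)}+\sup|\mu_k-1|\le r^ke^{\Lambda T/\nu^2}\|g_0-g^*\|_\cW,\qquad k\ge1 .
\]
\item[(ii)] Let $\Lambda<1/2$. For all small enough $\nu>0$, there is $g_0$ with $\|g_0-g^*\|_\cW\le e^{-\Lambda T/\nu^2}$ such that the first $k=\lfloor T/\nu^2\rfloor$ steps are regular and
\[
\sup|\mu_k(0,\cdot)-1|\ge c\nu,\qquad\sup|\partial_{xx}g_k(0,\cdot)|\ge c/\nu,
\]
where $c>0$ depends only on $\cA$.
\end{itemize}
\end{theorem}

\begin{proof}
We use setting (I), so $\eps=\nu$ and $S=T/\nu^2$.

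(i) Choose $\lambda\in(1/2,\Lambda)$ and $r\in((2\lambda)^{-1/2},1)$. By \eqref{eq:W}, $\|H_0\|_{\lambda,3}\le C\nu^{-4}e^{\lambda S}\|g_0-g^*\|_\cW$, which tends to $0$ with $\nu$. Proposition \ref{prop:map} and Lemma \ref{lem:symbol}(i) give inductively $\|H_{j+1}\|_{\lambda,3}\le r\|H_j\|_{\lambda,3}$ and $\|A_{j+1}\|_{\lambda,1}\le C\|H_j\|_{\lambda,3}$. Returning to the original variables costs a factor $C\nu^{-1}$, and $C\nu^{-5}e^{\lambda S}\le e^{\Lambda S}$ for small $\nu$.

(ii) On the mode $\kappa=(0,1)$, formula \eqref{eq:K} reads $K=-i/(p+\frac12)$. Let $\phi_j(s)=s^je^{-s/2}/j!$. Then $(\partial_s+\frac12)\phi_{j+1}=\phi_j$, so $K^j\phi_1=(-i)^j\phi_{j+1}$. Stirling's formula gives $\sup_j\phi_j(s)\le Ce^{s/2}(1+s)^{-1/2}$. Consequently $|\phi_j|_{1/3}\le Ce^{S/2}/\sqrt S$ for all $j\ge1$. For $k=\lfloor S\rfloor$, it also gives $\phi_k(S),\phi_{k+1}(S)\ge ce^{S/2}/\sqrt S$.

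Take $H_0=\delta\sqrt S\,e^{-S/2}\phi_1(s)\cos y$. Lemma \ref{lem:orbit} applies and shows that, at $s=S$,
\begin{align*}
A_k&=\delta\sqrt S\,e^{-S/2}\phi_k(S)\cos(y-k\pi/2)+O(\delta^2),\\
D^2H_k&=-\delta\sqrt S\,e^{-S/2}\phi_{k+1}(S)\cos(y-k\pi/2)+O(\delta^2).
\end{align*}
A small fixed $\delta$ gives the two lower bounds. Finally, $\|\nu^3H_0\|_\cW$ is at most $e^{-S/2}$ times a fixed power of $1/\nu$ when $\nu$ is small.
\end{proof}

\section{Lower Bounds for Model-free Learning}\label{sec:learn}

One might hope that a better algorithm avoids the exponential factor of Theorem \ref{thm:half}. We now show that part of it belongs to the equilibrium itself.

\subsection{The Sharp Exponent of the Equilibrium}

When the market $m$ has a unique classical equilibrium, we denote its policy by $\hat\mu^m$. For $\nu>0$ and $m\equiv1$, Lemma \ref{lem:unique} gives $\hat\mu^m\equiv1$.

\begin{theorem}\label{thm:sens}
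Fix $T>0$. The constants $c,C_j$ below depend only on $\cA$ and $j$.
\begin{itemize}
\item[(i)] Let $\Lambda>\Lambda_*$. For all small enough $\nu>0$, every market with $\|m-1\|_\cW\le e^{-\Lambda T/\nu^2}$ has a unique classical equilibrium, and
\[
\sup|\hat\mu^m-1|\le e^{\Lambda T/\nu^2}\|m-1\|_\cW .
\]
\item[(ii)] For all small enough $\nu>0$, there is a market $m_\nu$ with a unique classical equilibrium such that $\hat\mu^{m_\nu}(0,0,0)\ge1+c\nu$. For every $\Lambda<\Lambda_*$,
\[
e^{\Lambda T/\nu^2}(m_\nu-1)\to0\quad\text{in $\cW$ and in $C_b^\infty$, as $\nu\downarrow0$.}
\]
\item[(iii)] For all small enough $\eps>0$ and all $0\le\nu\le c\eps$, there is a market with
\[
\|m-1\|_{C^j}\le C_j\eps^{-2j}e^{-T/(4\eps^2)},\qquad j\ge0,
\]
that has a classical equilibrium with $\mu(0,0,0)\ge1+c\eps$. If $\nu>0$, this equilibrium is unique.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:map}, any sufficiently small solution of
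\begin{equation}\label{eq:fixed}
H=KH+RB+Q(H,B)
\end{equation}
gives a regular step with $g^+=g$. This is a classical equilibrium, and by Lemma \ref{lem:unique} it is the only one if $\nu>0$.

For (i), use setting (I) and $\lambda\in(\Lambda_*,\Lambda)$. By Lemmas \ref{lem:symbol}(iii) and \ref{lem:norm}(ii), $(1-K)^{-1}$ is bounded in $\|\cdot\|_{\lambda,3}$. By \eqref{eq:W}, $\|B\|_{\lambda,1}\le C\nu^{-3}e^{\lambda S}\|m-1\|_\cW$, which tends to $0$ with $\nu$. Hence $H\mapsto(1-K)^{-1}(RB+Q(H,B))$ is a contraction of a ball of radius $C\|B\|_{\lambda,1}$. Its fixed point has $\|A\|_{\lambda,1}\le C\|B\|_{\lambda,1}$, and (i) follows.

We prove (ii) and (iii) together, starting with the choice of a growing mode.
\begin{itemize}
\item For (ii), use setting (I), $\kappa=\kappa_*$ and $\lambda=\frac34\Lambda_*$. One root $p$ of \eqref{eq:disp} has real part $\Lambda_0:=\Lambda_*$.
\item For (iii), use setting (II) with small $n$, $\kappa=(1,2)$ and $\lambda=0.27$. Equation \eqref{eq:disp} reads $(\zeta+i)^2=-1+2i$. At $n=0$, one root $p$ has real part $\Lambda_0:=\sqrt{(\sqrt5-1)/2}-\frac12>0.28$.
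\end{itemize}
In both cases $\lambda<\Lambda_0$. In both cases $(1-K)^{-1}$ is bounded in $\|\cdot\|_{2\lambda,3}$ for small $\eps$, by parts (iii) and (i) of Lemma \ref{lem:symbol}, respectively.

The two roots $\zeta$ of \eqref{eq:disp} have opposite real parts. By continuity, the monic quadratic $\zeta^2(1-K)$ therefore has roots $p_\pm$ with $\re p_-<0$ and $\re p_+\to\Lambda_0$ as $\eps\to0$ (and $n\to0$ in case (iii)). We take the parameters so small that $\re p_+\ge(\lambda+\Lambda_0)/2$. Since $\zeta^2R=-\xi\eta\ne0$ at $\eps=0$, on the mode $\kappa$ we have
\[
\frac R{1-K}=\frac{b_+}{p-p_+}+\frac{b_-}{p-p_-},\qquad c\le|b_+|\le C,\quad|b_-|\le C .
\]
Let $\psi(s)=\chi'(s)e^{p_+s}$. Applying this multiplier to $\psi$ gives
\[
\phi(s)=b_+\chi(s)e^{p_+s}+b_-\int_0^se^{p_-(s-u)}\psi(u)\,du,
\]
where the last term and its derivative are bounded by $C$. For a complex number $\vartheta$ with $|\vartheta|=1$, define
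\[
B=\delta\re\bigl[\vartheta e^{-p_+S}\psi(s)e^{i(\xi w+\eta y)}\bigr],\qquad
H^{\rm lin}=\delta\re\bigl[\vartheta e^{-p_+S}\phi(s)e^{i(\xi w+\eta y)}\bigr].
\]
Then $H^{\rm lin}=KH^{\rm lin}+RB$. Since $\re p_+-\lambda\ge c$, also $\|B\|_{\lambda,1}+\|H^{\rm lin}\|_{\lambda,3}\le C\delta$.

With $H=H^{\rm lin}+\bar H$, equation \eqref{eq:fixed} becomes
\[
\bar H=(1-K)^{-1}Q(H^{\rm lin}+\bar H,B).
\]
For small $\delta$, Proposition \ref{prop:map} shows that the right side is a contraction of the ball $\|\bar H\|_{2\lambda,3}\le\delta$. Its fixed point satisfies $\|\bar H\|_{2\lambda,3}\le C\delta^2$. The equilibrium policy is given by $A=\cP H^{\rm lin}-\eps B+\cP K\bar H+\tilde Q$. At $s=S\ge1$ we have $B=0$, and therefore
\[
A=\delta\re\bigl[\vartheta b_+(p_++d)e^{i(\xi w+\eta y)}\bigr]+O(\delta^2+\delta e^{-\lambda S}).
\]
Choose $\vartheta$ so that the expression in brackets is positive at the point corresponding to $x=z=0$. For a small fixed $\delta$ and large $S$, we get $A\ge c$ there, that is, $\mu(0,0,0)\ge1+c\eps$.

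Finally, $m-1=\eps^2B$ satisfies $\|m-1\|_{C^j}\le C_j\eps^{-2j}e^{-S\re p_+}$. Its $\cW$-norm is likewise at most $e^{-S\re p_+}$ times a fixed power of $1/\eps$. In case (ii), $\re p_+\to\Lambda_*$, and in case (iii), $\re p_+>1/4$. This completes the proof.
\end{proof}

\begin{remark}\label{rem:tc}
The amplification is caused by time inconsistency. Consider the time-consistent problem of maximizing $\Ex[X_T-\frac12\int a_u^2du]$. It is the first stage with $g=g^*$, and its optimal policy for $m\equiv1$ is again $1$. Proposition \ref{prop:map} with $H=0$ gives $\|A\|_{\lambda,1}\le C\|B\|_{\lambda,1}$ for small $B$ and any $\lambda>0$. By \eqref{eq:W}, its optimal policy satisfies the estimate of Theorem \ref{thm:sens}(i) for every $\Lambda>0$.
\end{remark}

\subsection{The Number of Episodes}

A learner knows $T$ and $\nu$, but not $m$, and runs $N$ episodes on $[0,T]$. In each episode it observes the whole paths of $Y$ and $W^\perp$, which together with its own choices determine $(X,Z)$. It chooses initial states and controls as non-anticipating functions of all observations and of an independent random seed. At the end it reports a number $\hat a$, and its error is $|\hat a-\hat\mu^m(0,0,0)|$. This covers model-free and model-based methods with arbitrary exploration.

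\begin{theorem}\label{thm:learn}
Fix $T>0$ and a neighborhood $\mathcal O$ of the constant $1$ in $C_b^\infty$. There is $c>0$, depending only on $\cA$, for which the following holds. In each case below there is a market $m\in\mathcal O$, with a unique classical equilibrium, such that every learner has error at least $\Delta$ with probability at least $1/3$, either in the market $m$ or in the Black--Scholes market.
\begin{itemize}
\item[(i)] $\Lambda<\Lambda_*$, $\nu>0$ is small enough, $N\le e^{2\Lambda T/\nu^2}$, and $\Delta=c\nu$.
\item[(ii)] $N$ is large enough, $0<\nu\le c\sqrt{T/\log N}$, and $\Delta=c\sqrt{T/\log N}$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), take $m=m_\nu$ from Theorem \ref{thm:sens}(ii), and use its estimate with an exponent between $\max(\Lambda,0)$ and $\Lambda_*$. In case (ii), take $m$ from Theorem \ref{thm:sens}(iii) with $\eps^2=T/(4\log N)$, so that $\sup|m-1|\le C/N$. In both cases, for small enough $\nu$ or large enough $N$,
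\[
m\in\mathcal O,\qquad\hat\mu^m(0,0,0)\ge1+2\Delta,\qquad\sqrt{NT}\sup|m-1|\le\tfrac23 .
\]

Let $\Px_1$ and $\Px_m$ be the laws of the seed and the observations in the two markets. Put $\beta_t^i=m(t,X_t^i,Z_t^i)-1$ in episode $i$. Under $\Px_1$, the processes $W_t^i=Y_t^i-Y_0^i-t$ are Brownian motions. Girsanov's theorem gives
\[
\log\frac{d\Px_m}{d\Px_1}=\sum_{i=1}^N\Bigl(\int_0^T\beta_t^i\,dW_t^i-\frac12\int_0^T(\beta_t^i)^2dt\Bigr).
\]
Hence $\mathrm{KL}(\Px_1\,\|\,\Px_m)\le\frac12NT\sup|m-1|^2\le\frac29$. By Pinsker's inequality, the total variation distance is at most $1/3$. The events $\{|\hat a-1|<\Delta\}$ and $\{|\hat a-\hat\mu^m(0,0,0)|<\Delta\}$ are disjoint. The two error probabilities therefore sum to at least $2/3$.
\end{proof}

\begin{remark}
Theorem \ref{thm:learn} concerns the distance to the exact equilibrium action. In the markets above, the triple $(V^*,g^*,1)$ satisfies \eqref{eq:EHJB} up to an error of order $\sup|m-1|$, which is exponentially small. A small residual in the extended HJB system thus certifies at best logarithmic accuracy of the policy, uniformly in $\nu$. For $\nu=0$, the proof of (ii) applies with the policy $1$ and the policy of Theorem \ref{thm:sens}(iii) as the two targets, but we do not prove that these are the only equilibria.
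\end{remark}

\section{Financial Interpretation}\label{sec:fin}

Consider a stock with return rate $b$ and volatility $\sigma$, an interest rate $r<b$, a risk aversion $\gamma$ and a calendar horizon $T_0$. Put $\theta=(b-r)/\sigma$. Let the index be a geometric Brownian motion with correlation $\varrho\in(0,1]$ to the stock.

To obtain \eqref{eq:state} with $m\equiv1$, measure calendar time $u$ by $t=\theta^2u$, and let $X$ be wealth multiplied by $\gamma e^{r(T_0-u)}$. Let $a$ be the amount held in the stock divided by the equilibrium amount $\frac{b-r}{\gamma\sigma^2}e^{-r(T_0-u)}$, and let $Z$ be a suitable affine function of time and the logarithm of the index. Then
\[
T=\theta^2T_0,\qquad\nu=\frac{\sqrt{1-\varrho^2}}{\varrho},\qquad\frac T{\nu^2}=\frac{\theta^2T_0\,\varrho^2}{1-\varrho^2}.
\]
In these units $|\mu-1|$ is the relative policy error reported by \cite{GHY}, and our exponents do not depend on the risk aversion.

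The mean-variance experiments of \cite{GHY} use a guess $g$ that is affine in wealth and has no other state variable. Our results do not affect them. The difficulty arises when the guess may depend freely on both wealth and a strongly correlated price. The price is irrelevant to the equilibrium portfolio. Yet once the stock price is included in the state, Theorem \ref{thm:generic} shows that the exact iteration fails for generic small smooth errors vanishing to infinite order at maturity, on every horizon.

\begin{thebibliography}{99}
{\small

\bibitem[arXiv:2612.35173(2026)]{Deg} Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations (2026). {\it Preprint}, arXiv:2612.35173.

\bibitem[Basak and Chabakauri(2010)]{BC} Basak, S. and Chabakauri, G. (2010). Dynamic mean-variance asset allocation. {\it Review of Financial Studies}, {\bf 23}: 2970--3016.

\bibitem[Bj\"ork et al.(2017)]{BKM} Bj\"ork, T., Khapko, M. and Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. {\it Finance and Stochastics}, {\bf 21}: 331--360.

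\bibitem[Dai et al.(2023)]{DDJ} Dai, M., Dong, Y. and Jia, Y. (2023). Learning equilibrium mean-variance strategy. {\it Mathematical Finance}, {\bf 33}: 1166--1212.

\bibitem[Desmettre(2026)]{Des} Desmettre, S. (2026). Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions. {\it Preprint}, arXiv:2610.18376.

\bibitem[Duchon and Robert(1988)]{DR} Duchon, J. and Robert, R. (1988). Global vortex sheet solutions of Euler equations in the plane. {\it Journal of Differential Equations}, {\bf 73}: 215--224.

\bibitem[Grenier(2000)]{Grenier} Grenier, E. (2000). On the nonlinear instability of Euler and Prandtl equations. {\it Communications on Pure and Applied Mathematics}, {\bf 53}: 1067--1091.

\bibitem[Guo et al.(2026)]{GHY} Guo, X., Huang, Y. and Yu, X. (2026). Deterministic policy gradient for learning equilibrium in time-inconsistent control problems. {\it Preprint}, arXiv:2606.11798.

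\bibitem[Guo and Strauss(1995)]{GS} Guo, Y. and Strauss, W. A. (1995). Instability of periodic BGK equilibria. {\it Communications on Pure and Applied Mathematics}, {\bf 48}: 861--894.

\bibitem[Huang et al.(2026)]{HYZ} Huang, Y.-J., Yu, X. and Zhang, K. (2026). Policy iteration achieves regularized equilibrium under time inconsistency. {\it Preprint}, arXiv:2603.06145.

\bibitem[Krylov(2008)]{Kry} Krylov, N. V. (2008). {\it Lectures on Elliptic and Parabolic Equations in Sobolev Spaces}. American Mathematical Society.

\bibitem[Lei and Pun(2023)]{LP} Lei, Q. and Pun, C. S. (2023). On the well-posedness of Hamilton--Jacobi--Bellman equations of the equilibrium type. {\it Preprint}, arXiv:2307.01986.

\bibitem[Lewy(1957)]{Lewy} Lewy, H. (1957). An example of a smooth linear partial differential equation without solution. {\it Annals of Mathematics}, {\bf 66}: 155--158.

\bibitem[M\'etivier(2005)]{Met} M\'etivier, G. (2005). Remarks on the well-posedness of the nonlinear Cauchy problem. {\it Contemporary Mathematics}, {\bf 368}: 337--356.

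\bibitem[Strotz(1955)]{Strotz} Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. {\it Review of Economic Studies}, {\bf 23}: 165--180.

\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

\bibitem[Zhang(2026)]{Zhang} Zhang, K. (2026). A model-free reinforcement learning algorithm for exploratory time-inconsistent stochastic control problems. {\it Preprint}, arXiv:2612.06995.
}
\end{thebibliography}
\end{document}
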